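# A Pathwise Central Limit Theorem for the Lévy Score Probability Flow: Convergence, Rigid Rotation and Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lévy score of Huang, Liu and Zhou replaces a jump-diffusion by deterministic particles with the same one-time laws. When these laws obey a central limit theorem, does each rescaled particle converge? We answer this for Lévy processes with a nondegenerate Brownian part, in terms of the increments $\Delta_n$ of the logarithm of the truncated variance between the scales $e^n$ and $e^{n+1}$. If $\sum\Delta_n<\infty$, that is, if the variance is finite, almost every rescaled particle converges along a path of finite length. If $\sum\Delta_n^2<\infty$, the cloud of particles becomes a rigid body, whose rotation we compute and which may turn forever. Both exponents are sharp. In every dimension $d\ge2$ there is a process that obeys the central limit theorem, has $\sum\Delta_n^p<\infty$ for all $p>2$, and whose rescaled flow accumulates at *every* map transporting the initial law to the Gaussian.

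## 1. Introduction

A probability flow represents a Markov process by an ordinary differential equation whose solutions have the correct law at each time. For a centered Lévy process with Gaussian covariance $\Sigma$ and Lévy measure $\nu$, Huang, Liu and Zhou [8], building on [9], write the forward equation as $\partial_tp_t+\nabla\cdot Mp_t=0$, with the current

$$
Mf(x)=-\frac12\Sigma\nabla f(x)+\int\!\!\int_0^1 r\,[f(x-\lambda r)-f(x)]\,d\lambda\,\nu(dr). \tag{1.1}
$$

Each jump is thus replaced by a current along the segment that it spans. Up to sign and the compensating drift, $Mp/p$ is their generalized score. Their algorithm approximates the particles

$$
\frac{d}{dt}X_t(x)=\frac{Mp_t}{p_t}\big(X_t(x)\big),\qquad X_0(x)=x. \tag{1.2}
$$

Suppose that the process, divided by $a_t$, converges in law to a Gaussian. Its rescaled sample paths do not converge, because new noise keeps arriving. The particles (1.2) receive no new noise, so $X_t(x)/a_t$ might converge for each fixed $x$. The central limit theorem would then be realized by a single transport map. This paper investigates when that happens.

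**Contributions**

1. Under finite variance alone, $X_t/\sqrt t$ converges almost everywhere to an injective transport map. Theorem 3.1 bounds the mean length of the remaining path, with constants independent of the dimension.

2. If the increments $\Delta_n$ in (2.1) are square summable, the rescaled flow converges up to an explicit rotation (Theorem 3.2). In this class we obtain a necessary and sufficient condition for pathwise convergence. Convergence can fail when $\Delta_n\sim1/n$ (Example 2).

3. The exponent two cannot be increased. Theorem 3.3 gives one time-homogeneous process, Brownian motion plus compensated compound Poisson noise, whose rescaled laws converge while its rescaled flow approaches every transport map to the Gaussian.

**Related works:**

**Heat flow transport maps.** For $\nu=0$ and $\Sigma=I$, the rescaled flow is a time change of the Ornstein–Uhlenbeck probability flow. Its limit is the inverse of the Kim–Milman map [10], which in general differs from the optimal transport map [11, 15]. Theorem 3.1 constructs the corresponding map for all jumps of finite variance. Theorem 3.3(i) shows that these maps are dense among all transport maps.

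**Lévy scores.** The error analysis in [8] concerns a bounded time interval. Fractional and Lévy scores are used for generative modeling in [12, 16]. We know of no earlier study of the trajectories (1.2) under central limit scaling.

**Holonomy of transport.** Abdelgalil and Georgiou [1, 2] study the rearrangements produced by optimal transport around a freely chosen loop of measures. Modin [13] describes the related geometry of Gaussian covariances. Our rotation and mixing are also holonomy effects, but here the path of measures is the forward orbit of one convolution semigroup and cannot be steered in time. The construction uses widely separated jump scales, as Doeblin's universal laws do [6, Ch. XVII], although here the laws themselves converge.

Three remarks delimit the results.

- We use the exact score and constant coefficients, with no interaction term. As in [8], the Brownian part is nondegenerate.
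- The results concern the particular current (1.1). Adding a divergence-free current preserves the laws but changes the particles.
- For $d=1$ the flow preserves quantiles, so convergence in law already implies pathwise convergence.

Section 2 derives the equation of the rescaled particles. Section 3 states and proves the three theorems. Section 4 gives examples, and Section 5 concludes.

## 2. Probability Flow of a Lévy Process and Its Rescaling

### 2.1. Setting

Let $Y_t=Y_0+L_t$ in $\mathbb R^d$, where $Y_0\sim\mu_0$ is independent of the Lévy process $L$, and

$$
\mathbb Ee^{i\xi\cdot L_t}=e^{-t\psi(\xi)},\qquad \psi(\xi)=\tfrac12\xi\cdot\Sigma\xi+\int(1-e^{i\xi\cdot r}+i\xi\cdot r)\,\nu(dr).
$$

We write $p_t$ for the density of $Y_t$, $\gamma_K$ for the density or law of $N(0,K)$, and $\gamma=\gamma_I$. The norm $\|f\|_k$ is the supremum over $\mathbb R^d$ of the derivatives of order at most $k$. The closed centered ball of radius $\ell$ is $B_\ell$. The following assumption is in force throughout.

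**Assumption 1.** We have $\Sigma\succeq\sigma^2I$ for some $\sigma>0$, and $\int(|r|^2\wedge|r|)\,\nu(dr)<\infty$. The law $\mu_0$ has a positive density with $\|\mu_0\|_k<\infty$ for all $k$, and $m_0=\mathbb E|Y_0|<\infty$.

Any initial law with a first moment has these properties after a positive time. Define

$$
C(R)=\Sigma+\int_{|r|\le R}rr^\top\nu(dr),\qquad U(R)=\frac{\operatorname{tr}C(R)}d,\qquad \Delta_n=\log\frac{U(e^{n+1})}{U(e^n)}\quad(n\ge0). \tag{2.1}
$$

The variance of $L_1$ is finite exactly when $\sum\Delta_n<\infty$.

**Assumption 2.** $\Delta_n\to0$, and $C(R)/U(R)\to I$ as $R\to\infty$.

This is the classical condition for attraction to $\gamma$ [14]. Under it there are numbers $a_t>0$ with $Y_t/a_t\Rightarrow\gamma$; Lemma 3.5 includes a proof. Any two such normalizations are asymptotically equal, and $a_t$ denotes any one of them.

Let $\mathcal T$ be the set of Borel maps pushing $\mu_0$ to $\gamma$. Convergence of maps in measure is metrized by $\mathsf d(T,T')=\int(1\wedge|T-T'|)\,d\mu_0$.

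We use three standard facts.

**(F1)** [3, Prop. 8.1.8] Let a narrowly continuous curve of probability measures solve $\partial_t\rho_t+\nabla\cdot(w_t\rho_t)=0$ on $[0,t_1]$. Suppose that $\int|w_t|\,d\rho_t$ is integrable in time, and that so is $\|w_t\|_{C^1(B)}$ for every ball $B$. Then $\dot z=w_t(z)$ is solvable on $[0,t_1]$ from $\rho_0$-almost every point, and its flow pushes $\rho_0$ to $\rho_t$.

**(F2)** (Gronwall.) Let a solution of $\dot z=w_t(z)$ stay in $B_\ell$ on a possibly infinite interval, and let $\int\operatorname{Lip}(w_t|_{B_{\ell+1}})\,dt\le A$. Perturb its initial point and its field, keeping the field locally Lipschitz. If the initial error plus $\int\sup_{B_{\ell+1}}|\tilde w_t-w_t|\,dt$ is at most $\varepsilon<e^{-A}$, the perturbed solution exists on the same interval and stays within $e^A\varepsilon$ of $z$.

**(F3)** If $\rho=\gamma_{\sigma^2I}*\pi$ for a probability measure $\pi$ with first moment at most $m$, then $\|\rho\|_k$ and $\sup_{B_\ell}1/\rho$ are bounded in terms of $d,k,\ell,\sigma,m$.

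Since $\|Mp_t\|_{L^1}\le c(1+t^{-1/2})$, (F1) shows that (1.2) has a global solution for almost every $x$, and that $X_t$ pushes $\mu_0$ to $p_t$.

### 2.2. The rescaled flow

Besides $M$, associate with the pair $(\Sigma,\nu)$ the operator

$$
Pf(x)=-\Sigma\nabla f(x)+\int r\,[f(x-r)-f(x)]\,\nu(dr).
$$

Differentiating $e^{-\psi}$ shows that the density $\rho^0$ of $L_1$ satisfies the known Stein identity (see [4])

$$
x\rho^0=P\rho^0. \tag{2.2}
$$

The pair of $L_t/a$ is $\big(ta^{-2}\Sigma,\ t\,(r\mapsto r/a)_\#\nu\big)$. Denote its operators by $M^{t,a}$ and $P^{t,a}$. Since

$$
\frac ra\int_0^1f(z-\lambda r/a)\,d\lambda=r\int_0^{1/a}f(z-ur)\,du,
$$

differentiation under the integral gives

$$
t\,\partial_tM^{t,a}=M^{t,a},\qquad a\,\partial_aM^{t,a}=-P^{t,a}. \tag{2.3}
$$

The second identity is where the straight segments in (1.1) enter.

**Lemma 2.1.** *Let $s\mapsto(t(s),a(s))$ be a $C^1$ curve in $(0,\infty)^2$. Put $M_s=M^{t(s),a(s)}$ and $P_s=P^{t(s),a(s)}$, and let $\rho_s$ and $\rho_s^0$ be the densities of $Y_t/a$ and $L_t/a$. Then $Z_s=X_{t(s)}/a(s)$ solves $\dot Z_s=w_s(Z_s)$, where*

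$$
\rho_sw_s=\dot M_s\rho_s-\frac{\dot a}{a^2}\int y\,\rho^0_s(\cdot-y/a)\,\mu_0(dy),\qquad \dot M_s=\frac{\dot t}{t}M_s-\frac{\dot a}{a}P_s. \tag{2.4}
$$

*Moreover $\partial_s\rho_s+\nabla\cdot(w_s\rho_s)=0$. This also holds for $\mu_0=\delta_0$, when the integral in (2.4) vanishes.*

*Proof.* A change of variables in (1.2) and in the forward equation gives the velocity

$$
w_s(z)=\frac{\dot t}{t}\frac{M_s\rho_s}{\rho_s}(z)-\frac{\dot a}{a}z.
$$

By (2.2) for the rescaled pair, $z\rho_s=P_s\rho_s+a^{-1}\int y\,\rho_s^0(z-y/a)\,\mu_0(dy)$. Now use (2.3). ∎

Apart from a decaying term due to $\mu_0$, the rescaled particles therefore move only when the rescaled characteristics of the noise change.

## 3. Long-Time Behavior of the Particles

### 3.1. Finite variance: convergence

**Theorem 3.1.** *Suppose that $\int|r|^2\nu(dr)<\infty$. Then for every $\tau>0$,*

$$
\int\!\!\int_\tau^\infty\Big|\frac{d}{dt}\frac{X_t(x)}{\sqrt t}\Big|\,dt\,\mu_0(dx)\le\frac{m_0}{\sqrt\tau}+\frac8\sigma\int|r|^2\Big(1\wedge\frac{|r|}{\sigma\sqrt\tau}\Big)\nu(dr). \tag{3.1}
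$$

*Hence $X_t/\sqrt t$ converges almost everywhere and in $L^1(\mu_0)$. The limit pushes $\mu_0$ to $\gamma_{C(\infty)}$ and is injective on a set of full measure.*

### 3.2. Square-summable increments: rigid rotation

Put $\bar K_s=C(e^s)/U(e^s)$. Let $K_s$, $s\ge s_0$, be a $C^1$ curve of positive definite matrices such that

$$
|K_s-\bar K_s|+|\dot K_s|\quad\text{tends to zero and is square integrable.} \tag{3.2}
$$

Define

$$
\dot G_s=\tfrac12\dot K_sK_s^{-1}G_s,\qquad G_{s_0}=K_{s_0}^{1/2},\qquad O_s=K_s^{-1/2}G_s. \tag{3.3}
$$

The derivative of $G_s^\top K_s^{-1}G_s$ is zero, so $O_s\in SO(d)$.

**Theorem 3.2.** *Suppose that Assumption 2 holds and $\sum\Delta_n^2<\infty$. Then curves satisfying (3.2) exist, and for each of them there is $T\in\mathcal T$ with*

$$
\frac{X_t(x)}{a_t}-O_{\log a_t}T(x)\longrightarrow0\qquad\text{for almost every }x.
$$

*In particular, the distances between rescaled particles converge. The maps $X_t/a_t$ converge, almost everywhere or in measure, if and only if $O_s$ converges.*

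### 3.3. Beyond square summability: mixing

Take $\Sigma=I$. A *block* is a finitely supported finite measure $\eta\ge0$ on $\mathbb R^d\setminus\{0\}$ with $\int rr^\top\eta(dr)=q(\eta)I$ for some number $q(\eta)$. If $\nu$ is a block, Theorem 3.1 defines

$$
T_\nu=\lim_{t\to\infty}\frac{X_t}{\sqrt{(1+q(\nu))t}}\in\mathcal T .
$$

**Theorem 3.3.** *Let $d\ge2$ and $\Sigma=I$.*

*(i) The maps $T_\nu$, as $\nu$ ranges over blocks, are dense in $\mathcal T$.*

*(ii) Let $g\ge0$ satisfy $g(R)=o(R^2)$ as $R\to\infty$. There is a finite Lévy measure $\nu$ satisfying Assumption 2, with*

$$
\int\big(|r|+g(|r|)\big)\,\nu(dr)<\infty,\qquad \sum_n\Delta_n^p<\infty\quad\text{for all }p>2,
$$

*for which the set of limit points in measure of $X_t/a_t$, as $t\to\infty$, is exactly $\mathcal T$.*

**Remark 3.4.** In (ii), for any distinct $x_1,\dots,x_N$ outside one null set, the configuration $(X_t(x_i)/a_t)_{i\le N}$ accumulates at every point of $(\mathbb R^d)^N$. Indeed, take disjoint rational open balls $A_i$ and disjoint rational open balls $A_i'$ with $\mu_0(A_i)<\gamma(A_i')$. Some $T\in\mathcal T$ maps each $A_i$ into $A_i'$, and $X_t/a_t\to T$ almost everywhere along a sequence. There are only countably many such choices of balls.

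### 3.4. Proof of Theorem 3.1

Apply Lemma 2.1 with $s=t$ and $a=\sqrt t$. The Gaussian part cancels in $\dot M_t=t^{-1}(M_t-\frac12P_t)$, leaving

$$
\dot M_tf(z)=\frac1{\sqrt t}\int r\left[\int_0^1f\Big(z-\frac{\lambda r}{\sqrt t}\Big)d\lambda-\frac{f(z)+f(z-r/\sqrt t)}2\right]\nu(dr). \tag{3.4}
$$

The bracket is the error of the trapezoidal rule, so it equals

$$
-\frac1{2t}\int_0^1\lambda(1-\lambda)\,(r\cdot\nabla)^2f(z-\lambda r/\sqrt t)\,d\lambda .
$$

The density $\rho_t$ has the convolution factor $\gamma_{\sigma^2I}$, whence $\|(r\cdot\nabla)^2\rho_t\|_{L^1}\le2|r|^2/\sigma^2$. Set

$$
h_\nu(t)=\frac2{\sqrt t}\int|r|\Big(1\wedge\frac{|r|^2}{\sigma^2t}\Big)\nu(dr).
$$

The two expressions for the bracket give

$$
\|\dot M_t\rho_t\|_{L^1}\le h_\nu(t),\qquad \|\dot M_tf\|_k\le c\,h_\nu(t)\|f\|_{k+2}. \tag{3.5}
$$

By (2.4), $\int|w_t|\rho_t\le h_\nu(t)+\frac12m_0t^{-3/2}$. For $b>0$ we have

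$$
\int_\tau^\infty t^{-1/2}(1\wedge b^2/t)\,dt\le4b\,(1\wedge b/\sqrt\tau).
$$

This proves (3.1), and also shows that $h_\nu\in L^1(0,\infty)$. The classical central limit theorem identifies the law of the limit.

By (F3), (2.4) and (3.5), for every ball $B$,

$$
\|w_t\|_{C^1(B)}\le c_B\big(h_\nu(t)+m_0t^{-3/2}\big),\qquad t\ge1. \tag{3.6}
$$

Two convergent trajectories stay in a common ball for $t\ge1$. Their distance therefore shrinks by at most a bounded factor, by Gronwall's inequality. Since $X_1$ is injective, so is the limit. ∎

### 3.5. Proof of Theorem 3.2

We begin with a quantitative local limit theorem. Let $u(s)$ be the convolution of $\log U(e^s)$ with a mollifier supported in $[-1,1]$. In Lemma 2.1 take $a=e^s$ and $t=e^{2s-u(s)}$, and put

$$
\theta_s=e^{-s/2}+\sum_{n\ge0}e^{-|s-n|/2}\Delta_n .
$$

Under Assumption 2, $\theta_s\to0$. If $\sum\Delta_n^2<\infty$, then $\theta\in L^2(0,\infty)$ by Young's inequality.

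**Lemma 3.5.** *Under Assumption 2, for every $k$ and all large $s$,*

$$
\|M_sf+\tfrac12\bar K_s\nabla f\|_k+\|\dot M_sf\|_k\le c_k\theta_s\|f\|_{k+2},\qquad \|\rho_s-\gamma_{\bar K_s}\|_k+\|\rho^0_s-\gamma_{\bar K_s}\|_k\le c_k\theta_s .
$$

*Moreover $t(s)$ eventually increases to infinity, so $a_{t(s)}=e^s$ is a valid normalization.*

*Proof.* The oscillation of $\log U(e^{\cdot})$ on $[s-1,s+1]$ is $O(\theta_s)$. Thus $|\dot u|+|u-\log U(e^s)|=O(\theta_s)$, which gives the claim about $t(s)$. Since $\Delta_n\to0$, and $U$ is nondecreasing and bounded below by $\sigma^2$,

$$
U(R')\le c\,(R'/R)^{1/2}U(R)\qquad(0<R\le R'). \tag{3.7}
$$

Let $\nu_s$ be the rescaled Lévy measure. The shell $e^n<|r|\le e^{n+1}$ contributes at most $d\,\Delta_nU(e^{n+1})$ to $\int|r|^2d\nu$. Summing over shells with (3.7) gives

$$
\int(|r|^3\wedge|r|)\,\nu_s(dr)=e^{-u}\int|r|^2\Big(\frac{|r|}a\wedge\frac a{|r|}\Big)\nu(dr)=O(\theta_s).
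$$

The covariance of the rescaled pair, truncated at radius one, is $e^{-u}C(a)=\bar K_s+O(\theta_s)$. Taylor expansion for $|r|\le1$ now shows that both $M_sf+\frac12\bar K_s\nabla f$ and $P_sf+\bar K_s\nabla f$ have $\|\cdot\|_k$-norm $O(\theta_s\|f\|_{k+2})$. Since $\dot M_s=(2-\dot u)M_s-P_s$, the first estimate follows.

For $\Psi_s(\xi)=t\psi(\xi/a)$, the same expansion gives

$$
|\Psi_s(\xi)-\tfrac12\xi\cdot\bar K_s\xi|\le c\,\theta_s(1+|\xi|^3).
$$

Assumptions 1 and 2 imply $C(R)\succeq c\,U(R)I$ for all $R$. Using (3.7) and $1-\cos x\ge x^2/3$ for $|x|\le1$, we obtain

$$
\operatorname{Re}\Psi_s(\xi)\ge\tfrac13e^{-u}\,\xi\cdot C(a/|\xi|)\xi\ge c\,|\xi|^{3/2}\qquad(|\xi|\ge1).
$$

Finally, $|\mathbb Ee^{i\xi\cdot Y_0/a}-1|\le m_0|\xi|e^{-s}$. The Fourier transforms of $\rho_s-\gamma_{\bar K_s}$ and $\rho^0_s-\gamma_{\bar K_s}$ are therefore $O\big(\theta_s(1+|\xi|^3)e^{-c|\xi|^{3/2}}\big)$. Fourier inversion finishes the proof. ∎

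*Proof of Theorem 3.2.* Because $C$ is nondecreasing, the oscillation of $\bar K$ on $[s-1,s+1]$ is $O(\theta_s)$. A mollification of $\bar K$ therefore satisfies (3.2).

Fix any $K$ satisfying (3.2), and enlarge $\theta_s$ by adding $|K_s-\bar K_s|+|\dot K_s|$. Since $\dot O_s\to0$, it suffices to treat the normalization of Lemma 3.5.

**(Step 1.)** We remove the first-order non-Gaussian motion by a change of variables close to the identity, as in asymptotic integration [7]. Put

$$
N_s=M_s+\tfrac12K_s\nabla,\qquad \varphi_s=\frac{N_s\gamma_{K_s}}{\gamma_{K_s}} .
$$

Fix $\ell\ge1$. The following estimates hold on $B_{2\ell}$ for large $s$, with constants depending on $\ell$. Lemma 3.5 gives

$$
|\varphi_s|+|\nabla\varphi_s|=O(\theta_s),\qquad \partial_s\varphi_s=\frac{\dot N_s\gamma_{K_s}}{\gamma_{K_s}}+O(\theta_s^2).
$$

In (2.4), the term involving $\mu_0$ is $O(e^{-s})=O(\theta_s^2)$. Replacing $\rho_s$ by $\gamma_{K_s}$ in $\dot M_s\rho_s/\rho_s$ also costs $O(\theta_s^2)$. Hence

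$$
w_s(z)=\tfrac12\dot K_sK_s^{-1}z+\partial_s\varphi_s(z)+O(\theta_s^2),\qquad w_s=O(\theta_s).
$$

Set $\zeta_s=G_s^{-1}\big(Z_s-\varphi_s(Z_s)\big)$. As $G_s^{-1}$ is bounded, the last display and (3.3) yield

$$
|\dot\zeta_s|\le c_\ell\,\theta_s^2\qquad\text{while }Z_s\in B_{2\ell}.
$$

**(Step 2.)** Since $K_s\to I$, we have $\zeta_s-O_s^{-1}Z_s=o(1)$ uniformly while $Z_s\in B_{2\ell}$. Recall that $\theta\in L^2$. For all large $s_1$, a trajectory with $Z_{s_1}\in B_\ell$ therefore never leaves $B_{2\ell}$, and along it $O_s^{-1}Z_s$ converges.

The $\mu_0$-measure of these trajectories tends to $\gamma(B_\ell)$ as $s_1\to\infty$. Letting $\ell\to\infty$ shows that $T=\lim O_s^{-1}Z_s$ exists almost everywhere. Rotation invariance of $\gamma$ gives $T\in\mathcal T$.

If $O_s$ converges, so does $Z_s$. Conversely, if $Z_s$ converges in measure, any two limit points $O,O'$ of $O_s$ satisfy $OT=O'T$ almost everywhere, so $O=O'$. ∎

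### 3.6. Proof of Theorem 3.3

We attach to each block a $\gamma$-preserving map. Blocks placed at widely separated scales compose these maps (Lemma 3.6). A block of variance $\varepsilon$ moves points by order $\varepsilon^2$ (Lemma 3.7), and these small motions generate everything (Lemmas 3.8 and 3.9).

For a block $\eta$, consider the pair $(I,\eta)$ started from $\delta_0$, with $a=\sqrt t$. The jump part of $M_t$ is

$$
M^\eta_tf(z)=\sqrt t\int\!\!\int_0^1r\,[f(z-\lambda r/\sqrt t)-f(z)]\,d\lambda\,\eta(dr).
$$

The rescaled density $\rho_t^\eta$ runs from $\gamma$ at $t=0$ to $\gamma_{(1+q(\eta))I}$ at $t=\infty$, with velocity $w^\eta_t=\dot M_t^\eta\rho_t^\eta/\rho^\eta_t$. Here (F3) applies uniformly in $t>0$, so (3.6) holds for all $t>0$ with $m_0=0$.

By (F1) and (3.5), the solution of $\dot z_t=w_t^\eta(z_t)$ with $z_0=z$ exists and converges for almost every $z$. Define the *scattering map*

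$$
S_\eta(z)=(1+q(\eta))^{-1/2}z_\infty .
$$

It belongs to the set $\mathcal S$ of $\gamma$-preserving Borel maps, which we metrize by $\mathsf d_\gamma(S,S')=\int(1\wedge|S-S'|)\,d\gamma$.

For $T\in\mathcal T$ we have $\mathsf d(S\circ T,S'\circ T)=\mathsf d_\gamma(S,S')$. By Lusin's theorem, $T\mapsto S\circ T$ is continuous on $\mathcal T$. Composition is therefore jointly continuous on $\mathcal S\times\mathcal T$, and likewise on $\mathcal S\times\mathcal S$.

Below, a superscript on $X$, $Y$ or $L$ indicates the Lévy measure.

**Lemma 3.6.** *(a) If $\int|r|\,|\nu_j-\nu|(dr)\to0$, then $X_t^{\nu_j}\to X_t^\nu$ almost everywhere for each $t$.*

*(b) Let $\nu,\eta$ be blocks, $\varsigma^2=1+q(\nu)$, and $\eta^R=R^{-2}(r\mapsto\varsigma Rr)_\#\eta$. Then $1+q(\nu+\eta^R)=\varsigma^2(1+q(\eta))$, and $T_{\nu+\eta^R}\to S_\eta\circ T_\nu$ almost everywhere as $R\to\infty$.*

*Proof.* (a) Couple the noises by sharing the Brownian part and the jumps of $\nu_j\wedge\nu$. Then $\mathbb E|L_t^{\nu_j}-L_t^\nu|\le2t\int|r|\,|\nu_j-\nu|(dr)$. Since $p_t=\mathbb E\,\mu_0(\cdot-L_t)$, the densities converge in every $\|\cdot\|_k$, uniformly on bounded time intervals. The velocities thus converge locally uniformly, and (F2) applies.

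(b) The identity for $q$ is immediate. Apply Lemma 2.1 to $\nu+\eta^R$ along $t=R^2\tau$, $a=\varsigma R\sqrt\tau$. Call the rescaled particle and density $z^R_\tau$ and $\rho^R_\tau$. The velocity is

$$
\dot M^\eta_\tau\rho^R_\tau/\rho^R_\tau+E^R_\tau,
$$

where $E^R$ collects the terms due to $\nu$ and $\mu_0$. For $R^2\tau\ge1$, (F3) applies to $\rho_\tau^R$ uniformly in $R$ and $\tau$. As in (3.6), for every ball $B$ and every $t_1\ge1$,

$$
\int_{t_1/R^2}^\infty\sup_B|E^R_\tau|\,d\tau\le c_B\int_{t_1}^\infty\big(h_\nu(t)+t^{-3/2}\big)dt . \tag{3.8}
$$

For fixed $\tau$, Theorem 3.1 gives $Y^\nu_{R^2\tau}/(\varsigma R\sqrt\tau)\Rightarrow\gamma$. Hence $\rho^R_\tau\to\rho_\tau^\eta$ weakly, and locally uniformly by equicontinuity. Dominated convergence, with bound $c\,h_\eta(\tau)$, gives

$$
\int_{t_1/R^2}^\infty\sup_B\big|\dot M^\eta_\tau\rho^R_\tau/\rho^R_\tau-w^\eta_\tau\big|\,d\tau\longrightarrow0 .
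$$

For almost every $x$, the trajectory $z_\tau$ of $w^\eta$ from $T_\nu(x)$ exists and converges. By (a), the value of $z^R_\tau-z_\tau$ at $\tau=t_1/R^2$ tends to $X^\nu_{t_1}(x)/(\varsigma\sqrt{t_1})-T_\nu(x)$. Both this limit and the right side of (3.8) vanish as $t_1\to\infty$. By (F2), $z^R_\infty\to z_\infty$. Divide by $\sqrt{1+q(\eta)}$. ∎

For $b,b'\in\mathbb R^d$, define the function of $z$

$$
D(b,b')=\frac{\gamma(z-b)\gamma(z-b')}{\gamma(z)}-\gamma(z-b-b')=(e^{b\cdot b'}-1)\,\gamma(z-b-b').
$$

For a block $\eta$, set

$$
H_\eta^{ij}=\frac12\iint r_ir'_j\int_0^\infty\!\!\int_0^1\big[D(\lambda ur,ur')-D(ur,\lambda ur')\big]\,d\lambda\,\frac{du}{u^3}\,\eta(dr)\eta(dr'), \tag{3.9}
$$

and $W^i_\eta=\gamma^{-1}\sum_j\partial_jH^{ij}_\eta$. The bracket and its $z$-derivatives are $O(1\wedge u^3)$ locally uniformly in $z$, so $W_\eta$ is smooth. The matrix $H_\eta$ is antisymmetric, so $\nabla\cdot(\gamma W_\eta)=0$.

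**Lemma 3.7.** *As $\varepsilon\downarrow0$, we have $S_{\varepsilon\eta}(z)=z+\varepsilon^2W_\eta(z)+O(\varepsilon^3)$ uniformly on balls.*

*Proof.* Write $q=q(\eta)$, $M_t=M_t^\eta$, $A_t=-\nabla\cdot M_t$ and $V_t=M_t\gamma/\gamma$. Uniformly in $t$ we have $\|M_tf\|_k\le c\|f\|_{k+1}$. The limits at the endpoints are $M_0=0$ and $M_\infty=-\frac q2\nabla$, so $V_\infty=\frac q2z$.

The operator $e^{\varepsilon A_t}$ is convolution with a probability measure. Hence

$$
\rho_t^{\varepsilon\eta}=e^{\varepsilon A_t}\gamma=\gamma+\varepsilon A_t\gamma+O(\varepsilon^2)
$$

in every $\|\cdot\|_k$, uniformly in $t$. By (3.5), on any ball,

$$
w_t^{\varepsilon\eta}=\varepsilon\dot V_t+\varepsilon^2\gamma^{-1}\big(\dot M_tA_t\gamma-\dot V_t\,A_t\gamma\big)+O(\varepsilon^3h_\eta(t)).
$$

Both coefficients, with their derivatives, are $O(h_\eta(t))$ on balls. Integration first gives $z_t=z+\varepsilon V_t(z)+O(\varepsilon^2)$. Substituting this back adds $(V_t\cdot\nabla)\dot V_t$ to the coefficient of $\varepsilon^2$. Since $A_t\gamma=-\nabla\cdot(\gamma V_t)$, we obtain

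$$
z_\infty^i=\Big(1+\frac{\varepsilon q}2\Big)z_i+\frac{\varepsilon^2}{\gamma}\sum_j\partial_j\Gamma^{ij}+O(\varepsilon^3),\qquad \Gamma^{ij}=\int_0^\infty\big(\gamma\dot V_t^iV_t^j-\dot M^i_tM^j_t\gamma\big)dt .
$$

The operators commute, so the symmetric part of the integrand is a time derivative. The symmetric part of $\Gamma$ is therefore

$$
\tfrac12\big(\gamma V_\infty^iV_\infty^j-M_\infty^iM_\infty^j\gamma\big)=\tfrac{q^2}8\big(z_iz_j\gamma-\partial_i\partial_j\gamma\big)=\tfrac{q^2}8\delta_{ij}\gamma .
$$

It contributes $-\varepsilon^2q^2z/8$, which completes the second-order expansion of $\sqrt{1+\varepsilon q}\,z$.

For the antisymmetric part, insert (3.4) and the definition of $M_t^\eta$, and put $u=t^{-1/2}$. Since $D(b,0)=D(0,b)=0$, the untranslated terms drop out:

$$
\Gamma^{ij}=\iint r_ir_j'\int_0^\infty\!\!\int_0^1\Big[\int_0^1D(\lambda'ur,\lambda ur')\,d\lambda'-\tfrac12D(ur,\lambda ur')\Big]d\lambda\,\frac{2\,du}{u^3}\,\eta(dr)\eta(dr').
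$$

The double average over $\lambda,\lambda'$ is symmetric in $r,r'$ and cancels in $\frac12(\Gamma^{ij}-\Gamma^{ji})$. What remains is (3.9). ∎

Let $\mathcal W$ be the space of smooth compactly supported fields $W$ with $\nabla\cdot(\gamma W)=0$. The next lemma is the main step.

**Lemma 3.8.** *On any ball, every $W\in\mathcal W$ is a uniform limit of finite sums $\sum_iW_{\eta_i}$, where the $\eta_i$ are blocks.*

*Proof.* Since $W_{c\eta}=c^2W_\eta$, these sums form a convex cone. If the claim fails, the Hahn–Banach theorem gives a vector measure $\Theta$ on the ball such that $\int\gamma W\cdot d\Theta<0$, while $\int\gamma W_\eta\cdot d\Theta\ge0$ for every block. We show that $\Theta$ is a gradient, which contradicts the strict inequality.

**(Step 1.) The inequalities are equalities.** For $O\in O(d)$ we have $W_{O_\#\eta}(z)=OW_\eta(O^{-1}z)$. The Haar average $\bar W$ of these fields is radial and satisfies $\nabla\cdot(\gamma\bar W)=0$. By the divergence theorem, $\bar W=0$.

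Thus $O\mapsto\int\gamma W_{O_\#\eta}\cdot d\Theta$ is continuous, nonnegative and of mean zero. Hence $\int\gamma W_\eta\cdot d\Theta=0$ for every block.

Put $F=\gamma*\Theta$, and define the alternating form

$$
\Omega_b(r,r')=\sum_{i,j}(\partial_iF_j-\partial_jF_i)(b)\,r_ir'_j .
$$

For fixed $r,r'$, let

$$
f(x,y)=\frac{e^{xy\,r\cdot r'}-1}{xy}\,\Omega_{xr+yr'}(r,r'),\qquad \beta(r,r')=\int_0^\infty\!\!\int_0^1\lambda\,[f(\lambda u,u)-f(u,\lambda u)]\,d\lambda\,\frac{du}u .
$$

The function $f$ vanishes if $r,r'$ are parallel. Otherwise it is a Schwartz function on $\mathbb R^2$. Indeed, every derivative of $F$ is $O(e^{-|b|^2/2+c|b|})$, and

$$
xy\,r\cdot r'-\tfrac12|xr+yr'|^2=-\tfrac12\big(x^2|r|^2+y^2|r'|^2\big).
$$

The kernel $\beta$ is symmetric. By (3.9) and the antisymmetry of $H_\eta$,

$$
\iint\beta\,d\eta\,d\eta=4\int\gamma W_\eta\cdot d\Theta=0 .
$$

By polarization, $\iint\beta\,d\eta\,d\eta'=0$ whenever $\eta$ and $\eta'$ are differences of blocks.

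**(Step 2.) Removing the average over $\lambda$.** For $x>0$, the measure $x^{-2}\delta_{xr}-\delta_r$ is a difference of blocks. To see this, add to both terms $|r|^2\sum_i\delta_{v_i}$, where $(v_i)$ is an orthonormal basis of $r^\perp$.

Fix linearly independent $r,r'$, and put $\Phi(x,y)=(xy)^{-2}\beta(xr,yr')$ for $x,y>0$. Step 1 gives

$$
\Phi(x,y)-\Phi(x,1)-\Phi(1,y)+\Phi(1,1)=0 .
$$

Also,

$$
\Phi(x,y)=\int_0^\infty\!\!\int_0^1\lambda\,[f(\lambda ux,uy)-f(ux,\lambda uy)]\,d\lambda\,\frac{du}u
$$

is continuous and depends only on $x/y$. Hence $\Phi=c_0+c_1\log(x/y)$ for some constants $c_0,c_1$.

Define the smooth function

$$
J(x,y)=\int_0^\infty\big[f(ux,uy)-f(0,0)\mathbf 1_{u<1}\big]\frac{du}u,\qquad(x,y)\in\mathbb R^2\setminus\{0\}.
$$

It satisfies

$$
(x\partial_x+y\partial_y)J=-f(0,0),\qquad \Phi(x,y)=\int_0^1\lambda\,[J(\lambda x,y)-J(x,\lambda y)]\,d\lambda .
$$

Apply $(x\partial_x+2)(y\partial_y+2)$ to the second identity. The left side becomes $4\Phi$. Since $(x\partial_x+2)\int_0^1\lambda J(\lambda x,y)\,d\lambda=J$, and similarly in $y$, the right side becomes $(y\partial_y-x\partial_x)J$. Therefore

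$$
2x\partial_xJ=-f(0,0)-4\Phi,\qquad 2y\partial_yJ=-f(0,0)+4\Phi .
$$

Letting $(x,y)\to(0,1)$ in the first equation gives $c_1=0$ and $4c_0=-f(0,0)$. Letting $(x,y)\to(1,0)$ in the second gives $4c_0=f(0,0)$. Thus $f(0,0)=0$, $\Phi=0$, and $J$ is constant on the quadrant:

$$
J(1,0)=J(0,1)=J(1,1). \tag{3.10}
$$

**(Step 3.) The form $\Omega$ vanishes.** We have $f(0,0)=(r\cdot r')\Omega_0(r,r')=0$ for all independent $r,r'$, so $\Omega_0=0$. For $r\ne0$ put

$$
\omega(r,r')=\int_0^\infty\Omega_{ur}(r,r')\,\frac{du}u .
$$

This is continuous, and linear in $r'$. We have $J(1,0)=(r\cdot r')\,\omega(r,r')$ and $J(0,1)=-(r\cdot r')\,\omega(r',r)$. By (3.10) and continuity, $\omega(r,r')=-\omega(r',r)$ for all nonzero $r,r'$. So $\omega$ is an alternating bilinear form.

Take orthonormal vectors $v,v'$, and set $r=\frac12v+\tau v'$ and $r'=\frac12v-\tau v'$ with $\tau>\frac12$. Then $r+r'=v$, and $\kappa=r\cdot r'=\frac14-\tau^2$ ranges over $(-\infty,0)$. The value of any alternating bilinear form at $(r,r')$ is $-\tau$ times its value at $(v,v')$. The identity $J(1,1)=J(1,0)$ thus reads

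$$
\int_0^\infty(e^{\kappa u^2}-1)\,\Omega_{uv}(v,v')\,\frac{du}{u^3}=\kappa\,\omega(v,v')\qquad(\kappa<0).
$$

Differentiating twice in $\kappa$ gives $\int_0^\infty e^{\kappa u^2}\Omega_{uv}(v,v')\,u\,du=0$. By uniqueness of the Laplace transform, $\Omega_b(b,\cdot)=0$ for every $b$.

This identity says that $\sum_ib_i\partial_jF_i(b)=\sum_ib_i\partial_iF_j(b)$. It follows that $F(b)=\nabla\int_0^1F(\lambda b)\cdot b\,d\lambda$, and so $\Omega=0$.

Convolution with $\gamma$ is injective on compactly supported distributions. Hence $\partial_i\Theta_j=\partial_j\Theta_i$, and $\Theta$ is the gradient of a distribution. Since $\gamma W$ is a divergence-free test field, $\int\gamma W\cdot d\Theta=0$, a contradiction. ∎

**Lemma 3.9.** *Let $S\in\mathcal S$, $p>2$ and $\varepsilon>0$. There are blocks $\eta_1,\dots,\eta_m$ with*

$$
\sum_iq(\eta_i)^p<\varepsilon,\qquad \mathsf d_\gamma(S_{\eta_m}\circ\dots\circ S_{\eta_1},S)<\varepsilon .
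$$

*Proof.* Fix $p$. The maps $S$ for which the claim holds for every $\varepsilon$ form a closed subsemigroup $\mathcal G$ of $\mathcal S$.

**(Step 1.) $\mathcal G$ contains flows.** Let $W\in\mathcal W$ have flow $\phi^\tau$, and let $B_\ell$ contain its support. By Lemma 3.8, choose blocks with $|\sum_iW_{\eta_i}-W|\le\varepsilon'$ on $B_{\ell+1}$. By Lemma 3.7, the composition $\Pi_n$ of the maps $S_{\eta_i/\sqrt n}$ satisfies

$$
|\Pi_n-\phi^{1/n}|\le\varepsilon'/n+O(n^{-3/2})\quad\text{on }B_{\ell+1}.
$$

By induction, its $n$-th iterate is within $e^{\operatorname{Lip}W}\big(\varepsilon'+O(n^{-1/2})\big)$ of $\phi^1$ on $B_\ell$, provided this bound is below one. The blocks in this iterate have $\sum q^p=O(n^{1-p/2})$. Choose $\ell$ large, then $\varepsilon'$ small, then $n$ large. This gives $\phi^1\in\mathcal G$.

**(Step 2.) Compositions of flows are dense in $\mathcal S$.** This is essentially the approximation theorem of Brenier and Gangbo [5], and we recall an argument. Applying the Gaussian distribution function in each coordinate reduces the problem to Lebesgue measure on $(0,1)^d$ and compactly supported divergence-free fields.

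Partition the cube into small equal cubes $Q_i$. The sets $S^{-1}(Q_i)$ have equal measure, so they can be approximated by disjoint unions of equally many cells of a finer grid. Some permutation of the fine cells therefore sends the cell of $x$ into the $Q_i$ containing $S(x)$, for all $x$ outside a set of small measure. This permutation is a product of transpositions of cells sharing a face. It suffices to exchange two such cells by a flow, up to a set of arbitrarily small measure.

Their union is the product of a planar rectangle and a $(d-2)$-dimensional cube. Center the rectangle at the origin, and choose a smooth norm $\mathsf n$ whose unit ball lies inside it and nearly fills it. By homogeneity, all nonzero orbits of $\nabla^\perp\mathsf n^2$ have the same period. By central symmetry, the flow at half that period is $-\mathrm{id}$, which exchanges the two halves.

Multiply this field by a cutoff in $\mathsf n$ supported in $(0,1)$, and by a cutoff in the other $d-2$ variables. The result is smooth, compactly supported and divergence free, and it performs the required exchange. ∎

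*Proof of Theorem 3.3.*

**(Step 1.) Steering to one target.** Let $\nu$ be a block and $T\in\mathcal T$. By Theorem 3.1, $T_\nu$ is injective on a Borel set of full measure, so it has a Borel inverse on the image of that set. Hence $T=S\circ T_\nu$ almost everywhere for some $S\in\mathcal S$.

Take $\eta_1,\dots,\eta_m$ from Lemma 3.9. Attach them to $\nu$ in this order as in Lemma 3.6(b), choosing each scale $R$ large after the previous ones. By continuity of composition, the resulting block $\nu'$ can be made to satisfy $\mathsf d(T_{\nu'},T)<\varepsilon$. This proves (i).

**(Step 2.) Visiting all targets.** The space $\mathcal T$ is separable. Choose a sequence $(T_n)$ in it whose every tail is dense. Starting from $\nu_0=0$, we construct blocks $\nu_n$ and times $t_n$.

At stage $n$, apply Step 1 to $\nu_{n-1}$ and $T_n$, with $p=2+1/n$ and $\varepsilon=2^{-n}$. Take the scales so large that the following hold.

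- (a) $\mathsf d(T_{\nu_n},T_n)<2^{-n}$.
- (b) $\mathsf d(X^{\nu_n}_{t_j},X^{\nu_{n-1}}_{t_j})<2^{-n}$ for all $j<n$.
- (c) $\int\big(1+|r|+g(|r|)\big)\,(\nu_n-\nu_{n-1})(dr)<2^{-n}$.
- (d) In each attached block, every jump is longer than $1$ and more than $e$ times as long as every jump attached earlier.

Condition (c) is possible because $\eta^R$ has mass $O(R^{-2})$ and jumps of order $R$. Condition (b) then follows from Lemma 3.6(a). By (a), we can choose $t_n\ge n$ such that

$$
\mathsf d(X^{\nu_n}_{t_n}/\hat a_n,T_n)<2^{-n},\qquad \hat a_n=\sqrt{(1+q(\nu_n))t_n}\ge1 .
$$

Let $\nu=\lim\nu_n$. By (c), it is finite and has the required moments. Lemma 3.6(a) and condition (b) give

$$
\mathsf d(X^\nu_{t_n}/\hat a_n,T_n)\le2^{1-n}. \tag{3.11}
$$

**(Step 3.) The central limit theorem holds for $\nu$.** By (d), each shell $e^j<|r|\le e^{j+1}$ meets at most one attached block. The increments $\Delta_j$ belonging to the attached copy of $\eta$ add up to $\log(1+q(\eta))\le q(\eta)$. Hence $\sum_j\Delta_j^p\le\sum_\eta q(\eta)^p$. For $p>2$ this is finite, because stage $n$ contributes at most $2^{-n}$ once $2+1/n\le p$.

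For radii $R$ from the start of the copy of $\eta$ up to the next block,

$$
\varsigma^2I\preceq C(R)\preceq\varsigma^2(1+q(\eta))I,
$$

with $\varsigma$ as in Lemma 3.6(b). Since $q(\eta)\to0$ along the construction, Assumption 2 holds.

Thus $Y_t/a_t\Rightarrow\gamma$. By (3.11), also $Y_{t_n}/\hat a_n\Rightarrow\gamma$, so $\hat a_n/a_{t_n}\to1$. Now (3.11) shows that every element of $\mathcal T$ is a limit point of $X_t/a_t$. Conversely, every limit point has law $\gamma$ and so lies in $\mathcal T$. ∎

## 4. Examples

**Example 1 (Convergence with infinite variance).** Let $\Sigma=I$ and $\nu(dr)=|r|^{-d-2}\mathbf 1_{|r|>1}\,dr$. Then $\Delta_n\sim1/n$ and $\bar K_s=I$, so we may take $O_s=I$. By Theorem 3.2, $X_t/\sqrt{t\log t}$ converges almost everywhere.

**Example 2 (Perpetual rotation).** Let $d=2$. Suppose that $K_s$ has eigenvalues $1\pm\chi_s$, with its first principal axis at angle $\phi_s$. With $Q=K^{1/2}$, equation (3.3) becomes $\dot O=\frac12(\dot QQ^{-1}-Q^{-1}\dot Q)O$. Evaluating this in the principal axes shows that the angle $\vartheta_s$ of $O_s$ satisfies

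$$
\dot\vartheta_s=-\Big(\frac1{\sqrt{1-\chi_s^2}}-1\Big)\dot\phi_s . \tag{4.1}
$$

Thus $-2\vartheta$ is the hyperbolic area swept by the radius to the point $\chi e^{2i\phi}$ of the Klein disk.

Take $\chi_s=1/\log s$ and $\phi_s=\frac18\log^2s$. In operator norm, $s|\dot K_s|\le\frac12+o(1)$. Hence $\frac{d}{ds}(sK_s)$ is positive definite for $s\ge s_0$, with $s_0$ large. Let $b_1(s),b_2(s)$ be the columns of its square root, and set

$$
\Sigma=s_0K_{s_0},\qquad \nu=\sum_{i=1}^2\int_{s_0}^\infty e^{-2s}|b_i(s)|^2\,\delta_{e^sb_i(s)/|b_i(s)|}\,ds .
$$

Then $C(e^s)=sK_s$ and $\Delta_n\sim1/n$, and both Assumption 2 and (3.2) hold. By (4.1), $\dot\vartheta_s\sim-1/(8s\log s)$. The cloud becomes rigid and turns through an angle asymptotic to $-\frac18\log\log\log t$, so almost no particle converges.

In particular, the condition $\sum\Delta_n<\infty$ for convergence cannot be weakened to $\sum\Delta_n^p<\infty$ for any $p>1$.

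**Example 3 (Stable jumps).** Let $\nu$ be a nonzero $\alpha$-stable Lévy measure with $1<\alpha<2$, and take $a=t^{1/\alpha}$. The jump part of $M_t$ is constant, so $\dot M_t=(\frac1\alpha-\frac12)t^{-2/\alpha}\Sigma\nabla$. The Gaussian factor gives $\|\nabla\rho_t\|_{L^1}=O(t^{1/\alpha-1/2})$. By (2.4), the mean rescaled speed is $O(t^{-1/2-1/\alpha})$, which is integrable at infinity. Hence $X_t/t^{1/\alpha}$ converges almost everywhere, to a map pushing $\mu_0$ to the stable law.

## 5. Conclusions

For the Lévy score flow, convergence of the laws and convergence of the particles are governed by different conditions on the same sequence. When the shape of the truncated covariance stabilizes, $\Delta_n\to0$ makes the laws converge. Square summability makes the distances between particles converge, and summability makes the particles themselves converge. Just beyond square summability, the limit points of the flow can be all the maps that the Gaussian limit law permits. Degenerate Brownian parts, state-dependent jumps and mean-field interactions are not covered by these arguments.
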